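\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,mathrsfs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathscr{X}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\xb}{\overline{x}}
\newcommand{\yd}{y^\delta}
\newcommand{\M}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Inversion of Integral Models under Positivity:\\
a Maximal Inequality and Strong Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the ReLU network obtained by unfolding the forward-backward algorithm for a one-dimensional integral equation with a nonnegative solution. This network is the projected Landweber iteration. Its weak convergence has been known since 1992, and its convergence in norm has remained open. We prove that it converges in $L^2$ and almost everywhere, for every nonnegative solution in $L^2$ and for Abel operators of every order. The same holds for convolution operators of finite order. Consequently the network is a regularization method, with its depth as the only regularization parameter. The main step is a maximal inequality: a single square integrable function dominates the outputs of all the layers. We also show that the activation has a cost. On an explicit example, it turns a geometric rate into the exact rate $n^{-3/4}$.
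\end{abstract}

\section{Introduction}

\paragraph{Inverse problem}
Let $T$ be a bounded linear operator from $\X=L^2(0,1)$ to a Hilbert space $\Y$. We wish to recover a nonnegative function $\xb\in\X$ from data $\yd$ such that $\|\yd-T\xb\|\le\delta$. Our main example is the Abel operator of order $a>0$,
\begin{equation}\label{abel}
Tx(t)=\int_0^t \ell(t,s)(t-s)^{a-1}x(s)\dd s .
\end{equation}
Let $I^ax(t)=\Gamma(a)^{-1}\int_0^t(t-s)^{a-1}x(s)\dd s$, where $x$ is extended by zero. Our only assumption on $T$ is that there exist $a>0$, $B\in\{1,2\}$, and $c\ge1$ such that
\begin{equation}\label{A}
(\forall x\in\X)\qquad c^{-1}\|I^ax\|_{L^2(0,B)}\le\|Tx\|\le c\,\|I^ax\|_{L^2(0,B)} .
\end{equation}
With $B=1$, this covers \eqref{abel} for smooth $\ell$ not vanishing on the diagonal. With $B=2$, it covers convolution by any kernel whose Fourier transform has modulus comparable to $(1+|\xi|)^{-a}$.

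\paragraph{Variational problem}
Let $C=\{x\in\X\mid x\ge0\}$. The constrained least squares problem is
\begin{equation}\label{var}
\underset{x\in C}{\text{minimize}}\ \ \tfrac12\|Tx-\yd\|^2 .
\end{equation}
It is still ill-posed. One may add a Tikhonov term to it, or stop a minimization algorithm early. We are concerned with the second strategy.

\paragraph{Neural network}
Chouzenoux, Della Valle, and Pesquet \cite{CDP} invert \eqref{abel} by unfolding $m$ forward-backward iterations. For Problem \eqref{var}, their architecture reads
\begin{equation}\label{net}
\begin{cases}
\textbf{Initialization:}\\
\quad x_0\in C,\quad b_0=T^*\yd,\\
\textbf{Layer $n\in\{1,\ldots,m\}$:}\\
\quad x_n=\big((\Id-\lambda_nT^*T)x_{n-1}+\lambda_nb_0\big)_+ .
\end{cases}
\end{equation}
The steps $\lambda_n$ are arbitrary in a fixed interval $[\lambda_-,\lambda_+]\subset\;]0,2/\|T\|^2[$. The Lipschitz constant of such networks at fixed depth is estimated in \cite{CDP,CDP2}. It is pointed out in \cite{CDP} that these networks are not known to form a regularizing family. What is missing is the convergence of $\|x_n-\xb\|$ to zero for exact data.

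\paragraph{Related works and contributions}
Iteration \eqref{net} is the projected Landweber method, a standard tool in signal and image restoration \cite{PB}. Without the projection, convergence in norm follows from spectral theory \cite{EHN}. With it, Eicke \cite{Eicke} proved weak convergence. Strong convergence is obtained there when $\Id-\lambda T^*T$ is compact, which excludes every compact $T$ on $\X$. This is still the state of the question in the survey \cite[Section 4.1]{CKR}. The gap has motivated other iterations that preserve positivity \cite{Eicke,ZH}.

No argument valid for all convex sets can close this gap. Hundal's example \cite{Hundal} shows that the forward-backward algorithm may converge only weakly, see \cite{CW} and the recent constructions in \cite{BT}. Strong convergence is known for affine constraints, even with acceleration \cite{BBGM}. It is also known in sequence spaces for $\ell^1$ penalties and $\ell^1$ balls \cite{DDD,DFL}. These results do not apply to the cone $C$, which has empty interior and is neither symmetric nor locally compact. In particular, nothing in the constraint prevents the error from concentrating in spikes that grow taller and narrower.

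Our contributions are as follows.
\begin{enumerate}
\item Under \eqref{A}, for exact data and all $x_0,\xb\in C$, we prove that
\[
\big\|\sup_{n}x_n\big\|\le \mathrm{const}\,(\|x_0\|+\|\xb\|),
\]
and that $x_n\to\xb$ in $L^2$ and almost everywhere (Theorem \ref{main}). The order $a$ is arbitrary, and $\xb$ need not be bounded or satisfy a source condition.
\item We deduce that \eqref{net} is a regularization method when its depth is chosen a priori or by the discrepancy principle (Proposition \ref{reg}).
\item We show that the projection destroys the unlimited qualification of the Landweber method (Proposition \ref{slow}).
\end{enumerate}
The proof starts from a formula of queueing theory \cite{Lindley}, which writes $x_n$ as a maximum of partial sums of gradients. For large $a$, such a sum may have a very narrow positive peak surrounded by large negative values. We divide it by a power of the distance to the peak, after removing a Taylor polynomial. The quotient is a test function that measures the mass of the peak and that $T$ can resolve. This use of division is reminiscent of the Chebyshev--Markov--Stieltjes inequalities \cite{Akh}.

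\paragraph{Outline}
Section \ref{notation} introduces the fractional and maximal operators that we need. Section \ref{theory} proves the maximal inequality and the convergence results. Section \ref{examples} verifies \eqref{A} and presents the example of slow convergence.

\section{Notation}\label{notation}

Functions on $]0,1[$ are extended by zero, and $\|\cdot\|$ denotes the $L^2$ norm or the norm of $\Y$. The symbol $\lesssim$ means inequality up to a constant. In this section and in Section \ref{pointwise}, this constant depends only on $a$. Elsewhere it may also depend on $T$ and $\lambda_\pm$. We set
\[
N=\lfloor a\rfloor+1,\qquad \theta=\frac1{4(N+1)},\qquad q=2-\theta,\qquad d(t)=\min\{t,1-t\}.
\]

For $\alpha>0$, let $J^\alpha\varphi(t)=\Gamma(\alpha)^{-1}\int_t^{+\infty}(s-t)^{\alpha-1}\varphi(s)\dd s$. Let $\mathcal S$ be the space of smooth functions on $\R$ such that $\varphi^{(l)}(s)=O(s^{-1-l})$ as $s\to+\infty$, for every $l\ge0$. For $\varphi\in\mathcal S$, define
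\[
\D\varphi=(-1)^NJ^{N-a}\varphi^{(N)} .
\]
The semigroup property gives $J^a\D\varphi=\varphi$, and $\D J^av=v$ for $v\in C_c^\infty(\R)$. The operator $\D$ commutes with translations and derivatives, and $\D[\varphi(\sigma\,\cdot)]=\sigma^a(\D\varphi)(\sigma\,\cdot)$ for $\sigma>0$. If $\varphi$ vanishes on $[B,+\infty[$, then so does $\D\varphi$, and Fubini's theorem yields
\begin{equation}\label{pair}
(\forall e\in\X)\qquad\int_0^1\varphi\,e=\int_0^B\D\varphi\;I^ae .
\end{equation}
If $\varphi\in\mathcal S$ vanishes on $]-\infty,-1]$ and $|\varphi^{(l)}(s)|\lesssim(1+|s|)^{-2-l}$ for $0\le l\le N$, then
\begin{equation}\label{decay}
|\D\varphi(s)|\lesssim(1+|s|)^{-1-a}.
\end{equation}
This follows directly from the definition when $s\ge-2$, and after $N$ integrations by parts when $s<-2$.

Let $\M$ be the Hardy--Littlewood maximal operator. We use three classical facts \cite[Chapters I and III]{Stein}. First, $\M$ is bounded on $L^r(\R)$ for $r>1$. Second, if $k$ has an even integrable majorant that decreases on $]0,+\infty[$, then $|w^{-1}\int k(s/w)\varphi(t+s)\dd s|$ is bounded by a constant times $\M\varphi(t)$. Third, these averages converge to $\varphi(t)\int k$ as $w\to0$ at the Lebesgue points of $\varphi\in L^r(\R)$.

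For $h\in\;]0,+\infty]$, $\varphi\ge0$, and $t\in\;]0,1[$, define $\NN_h\varphi(t)\ge0$ by
\[
\NN_h\varphi(t)^q=\sup_{0<w\le h}\frac1w\int_\R\frac{\varphi(t+s)^q}{(1+|s|/w)^{3/2}}\dd s
+\mathbf 1_{d(t)\le h}\int_{\substack{|s|\ge d(t)\\ 0<t+s<1}}\frac{\varphi(t+s)^q}{\sqrt{d(t)|s|}}\dd s ,
\]
and write $\NN=\NN_{+\infty}$. These operators are monotone and sublinear, and $\M\varphi\lesssim\NN\varphi$ by Jensen's inequality.

\begin{lemma}\label{N}
Let $0\le\varphi\in L^2(\R)$. Then $\|\NN\varphi\|_{L^2(0,1)}\lesssim\|\varphi\|$, and $\lim_{h\to0}\NN_h\varphi=4^{1/q}\varphi$ almost everywhere on $]0,1[$.
\end{lemma}
\begin{proof}
Let $r=2/q\in\;]1,2[$, so that $\varphi^q\in L^r$. The first term in the definition is at most $4\M(\varphi^q)$. For $t\le1/2$, the second one is at most $\sqrt2\int_1^{+\infty}\sigma^{-1/2}\varphi(\sigma t)^q\dd\sigma$. Its $L^r$ norm is thus at most $\sqrt2\,\|\varphi^q\|_{L^r}\int_1^{+\infty}\sigma^{-1/2-1/r}\dd\sigma$, and the last integral is finite. The case $t\ge1/2$ is symmetric. The limit holds at the Lebesgue points of $\varphi^q$.
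\end{proof}

\section{Maximal inequality and convergence}\label{theory}

Until Section \ref{noise}, the data are exact, that is $\yd=T\xb$. We write $e_n=x_n-\xb$.

\subsection{Energy estimates}

For $n\ge1$, define the gradient step, the reaction of the constraint, and the accumulated reaction by
\[
u_n=\lambda_nT^*Te_{n-1},\qquad r_n=x_n-x_{n-1}+u_n,\qquad \rho_n=r_1+\cdots+r_n .
\]
Then $r_n\ge0$ and $r_nx_n=0$. Set $\rho_0=0$ and $\rho=\lim\rho_n\in[0,+\infty]$, with the convention $\rho\xb=0$ where $\xb=0$. By \eqref{A}, $T$ is the composition of $I^a\colon\X\to L^2(0,B)$ with a bounded operator. Taking adjoints, we obtain $u_n=J^av_n$ on $]0,1[$, where $v_n$ is supported in $[0,B]$ and $\|v_n\|\lesssim\|Te_{n-1}\|$.

With the depth $2^j$, $j\ge0$, we associate the length $h_j=2^{-j/(2a)}$ and the functions
\[
G_j=h_j^{a}\sum_{n=1}^{2^j}|v_n|,\qquad
E_j=h_j^{-a}|I^ae_{2^j}|\,\mathbf 1_{]0,B[},\qquad
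P_j=\sum_{2^j<n\le2^{j+1}}|x_n-x_{n-1}| .
\]

\begin{lemma}\label{energy}
We have
$\displaystyle\int_0^1\rho\,\xb+\sum_{j\ge0}\big(\|G_j\|^2+\|E_j\|^2+\|P_j\|^2\big)\lesssim\|e_0\|^2$.
\end{lemma}
\begin{proof}
Since $e_n-r_n=(\Id-\lambda_nT^*T)e_{n-1}$ and $\langle r_n,e_n\rangle=-\langle r_n,\xb\rangle$,
\[
\|e_n\|^2+2\langle r_n,\xb\rangle+\lambda_n(2-\lambda_n\|T\|^2)\|Te_{n-1}\|^2\le\|e_{n-1}\|^2 .
\]
Hence $\int\rho\xb+\sum_n\|Te_n\|^2\lesssim\|e_0\|^2$. Moreover, $\langle r_n,x_n-x_{n-1}\rangle\le0$ gives $\|x_n-x_{n-1}\|^2\le-\langle u_n,x_n-x_{n-1}\rangle$, so that
\[
\|Te_n\|^2+(2/\lambda_n-\|T\|^2)\|x_n-x_{n-1}\|^2\le\|Te_{n-1}\|^2 .
\]
In particular, $\|Te_n\|$ is nonincreasing. The numbers $D_j=2^{j/2}\|Te_{2^j}\|$ therefore satisfy $\sum_jD_j^2\lesssim\|e_0\|^2$. We have $\|E_j\|\lesssim D_j$ by \eqref{A}, and $\|P_j\|\lesssim D_j$ by the last display and the Cauchy--Schwarz inequality. Finally,
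$\|G_j\|\lesssim2^{-j/2}\|e_0\|+\sum_{i<j}2^{(i-j)/2}D_i$,
and Young's convolution inequality concludes the proof.
\end{proof}

For $0\le k\le n$, let
\begin{equation}\label{fkn}
f_{k,n}=-\sum_{k<i\le n}u_i=x_n-x_k-(\rho_n-\rho_k).
\end{equation}
At a given point, let $k$ be the last index in $\{1,\ldots,n\}$ such that $r_k>0$. Then $x_k=0$ and $x_n=f_{k,n}$ at this point. If there is no such index, then $x_n=x_0+f_{0,n}$. Thus
\begin{equation}\label{lindley}
x_n\le x_0\mathbf 1_{\rho_n=0}+\max_{0\le k\le n}f_{k,n}.
\end{equation}

\subsection{A pointwise estimate}\label{pointwise}

We now bound the functions $f_{k,n}$ from above. The results of this subsection do not involve the iteration. Let $h\in\;]0,1]$, let $v\in L^2(\R)$ be supported in $[0,B]$, and let $G\in L^2(\R)$ satisfy $G\ge h^a|v|$. Set $f=J^av$. Fix $\kappa\in C_c^\infty(]0,1[)$ such that $\int\kappa\,\Pi=\Pi(0)$ for every polynomial $\Pi$ of degree less than $N$, and define
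\[
\widetilde v(t)=\int v(t+hs)\kappa(s)\dd s,\qquad\widetilde f=J^a\widetilde v .
\]
These two functions are smooth and vanish on $[B,+\infty[$.

\begin{lemma}\label{smooth}
We have $|f-\widetilde f|\lesssim\M G$ almost everywhere. For $t\in\;]0,1[$, $s\in\R$, and $0\le k\le N$,
\begin{align}
|\widetilde f^{(N)}(t+s)|&\lesssim h^{-N}(1+|s|/h)\,\M G(t),\label{fN}\\
|\widetilde v^{(k)}(t+s)|&\lesssim h^{-a-k}(1+|s|/h)^{2/3}\,\NN G(t).\label{vk}
\end{align}
\end{lemma}
\begin{proof}
Let $k_a(s)=s^{a-1}\mathbf 1_{s>0}/\Gamma(a)$. Both $(f-\widetilde f)(t)$ and $(-h)^N\widetilde f^{(N)}(t)$ have the form $h^{a-1}\int k(s/h)v(t+s)\dd s$, with $k=k_a-k_a*\kappa$ and $k=(k_a*\kappa)^{(N)}$, respectively. These kernels vanish for $s<0$, are $O(1+s^{a-1})$ on $]0,2]$, and are $O(s^{a-1-N})$ on $[2,+\infty[$. Since $N>a$, they have integrable decreasing majorants, which proves the first claim.

The second kernel is bounded. Hence $h^N|\widetilde f^{(N)}(t+s)|$ is controlled by the means of $G$ on intervals centered at $t+s$ with length at least $h$. Enlarging these intervals so that they contain $t$ gives \eqref{fN}.

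Finally, $h^{a+k}|\widetilde v^{(k)}(t+s)|$ is controlled by the mean of $G$ on $[t+s,t+s+h]$. By H\"older's inequality, this mean is $\lesssim(1+|s|/h)^{1/q}\NN G(t)$, and $1/q\le2/3$.
\end{proof}

The next result is the core of the paper. The small factor in front of $X$ will allow us to absorb this term.

\begin{proposition}\label{key}
Let $x$, $\xb$, $X$, and $R$ belong to $C$, and assume that
\begin{equation}\label{sandwich}
-X-R\le f\le x\le X\quad\text{almost everywhere on } ]0,1[ .
\end{equation}
Set $E=h^{-a}|I^a(x-\xb)|\,\mathbf 1_{]0,B[}$ and
\begin{equation}\label{S}
S=\NN(E+\M G)+h^{-1/2}(\|G\|+\|E\|)\,\mathbf 1_{d\le h}.
\end{equation}
For every $\varepsilon>0$, there exists $c_\varepsilon$, depending only on $a$ and $\varepsilon$, such that
\[
f\le\varepsilon\,\NN_h\big(X+\sqrt{R\xb}\big)+c_\varepsilon\,(\NN_h\xb+S)\quad\text{almost everywhere on } ]0,1[ .
\]
\end{proposition}

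\begin{proof}
Fix $t\in\;]0,1[$, and set $F(s)=\widetilde f(t+s)$ and $H=F(0)$. By Lemma \ref{smooth}, it suffices to bound $H$. Integrals below are taken in the variable $s$, over points such that $0<t+s<1$. In integrands and in comparisons with $F$, the functions $x$, $\xb$, $X$, $R$, and $\M G$ are evaluated at $t+s$. The function $S$ and the terms $\NN_h(\cdot)$ are evaluated at $t$. Let $K$ be a large number, to be chosen at the end. The constants in $\lesssim$ do not depend on $K$.

We may assume that $H>0$ and $H\ge c_*S$, where $c_*\ge1$ is a large constant depending only on $a$. By \eqref{fN},
\begin{equation}\label{rem}
|F^{(N)}(s)|\le Hh^{-N}(1+|s|/h).
\end{equation}
We also have $B-t\ge2h$. Otherwise, Taylor's formula at $s=B-t$, where all the derivatives of $F$ vanish, would give $H\lesssim S$.

\paragraph{Width of the peak.}
Let $c_k=F^{(k)}(0)/k!$ and $\beta_k=|c_k|$ for $0\le k<N$, and let $\beta_N=Hh^{-N}$. Set
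\[
w=\min_{1\le k\le N}(H/\beta_k)^{1/k}\le h .
\]
By Taylor's formula and \eqref{rem},
\begin{equation}\label{growth}
|F(s)|\lesssim H(1+|s|/w)^{N+1}\ \text{ on }\R,\qquad F(s)\ge H/2\ \text{ for }|s|\le w/8 .
\end{equation}
One of the intervals $]t-w/8,t[$ and $]t,t+w/8[$ lies in $]0,1[$. The mean of $\M G$ on it is $\lesssim S$, and $x\ge F-O(\M G)$. Since $c_*$ is large,
\begin{equation}\label{mass}
\int_{|s|\le w/8}x\ge Hw/32 .
\end{equation}

\paragraph{Wide peaks.}
Set $K^*=K^{16^N}$ and suppose that $w\ge h/K^*$. Fix $\chi_0\in C_c^\infty(]-1,1[)$, nonnegative and equal to $1$ on $[-1/8,1/8]$. By \eqref{mass}, \eqref{pair}, and \eqref{decay},
\[
Hw/32\le\int\chi_0(s/h)\,\xb+\int\chi_0(s/h)(x-\xb)\lesssim h\,(\NN_h\xb+S).
\]
Thus $H\lesssim K^*(\NN_h\xb+S)$, as required. From now on, $w<h/K^*$.

\paragraph{A dominant Taylor term.}
The index that maximizes $\beta_k\sigma^k$ over $0\le k\le N$ is a nondecreasing function of $\sigma$. For $\sigma>w$ it is at least $1$, so it changes at most $N-1$ times on $]w,+\infty[$. Hence there is $L\in\{K^{16^i}\mid0\le i<N\}$ such that a single index $p\ge1$ is maximizing on all of $[Lw,W]$, where $W=L^{16}w\le h$. This gives
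\begin{equation}\label{gap}
\beta_k\le\beta_p(Lw)^{p-k}\quad(0\le k\le p),\qquad\beta_k\le\beta_pW^{p-k}\quad(p\le k\le N).
\end{equation}
In particular $H\le\beta_p(Lw)^p$. Since $\beta_N(Lw)^N<H$, we have $p<N$, and therefore $a\ge1$.

On the two intervals $L^2w\le\pm s\le2L^2w$, it follows from \eqref{rem} and \eqref{gap} that $F(s)=c_ps^p(1+O(1/L))$ and $|c_ps^p|\ge LH$. Suppose that $c_ps^p>0$ on one of these intervals, and that its translate by $t$ lies in $]0,1[$. Averaging $F\le X+O(\M G)$ on it gives $H\lesssim K^{-1}(\NN_hX+S)$, which is enough for $K$ large.

We may therefore exclude this situation. Let $\Omega=\{s\mid |s|>W/8,\ 0<t+s<1\}$. Then
\begin{equation}\label{sign}
c_ps^p<0\ \text{ on }\Omega,\qquad\text{and}\qquad d(t)\le2L^2w\le h\ \text{ if $p$ is odd}.
\end{equation}

\paragraph{The test function.}
For $1\le k\le N$, let
\[
Q_k(s)=s^{-k}\Big(F(s)-\sum_{i<k}c_is^i\Big)=\frac1{(k-1)!}\int_0^1(1-\sigma)^{k-1}F^{(k)}(\sigma s)\dd\sigma .
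\]
This function belongs to $\mathcal S$. Set $z=c_{p-1}/c_p$, so that $|z|\le Lw$, and define
\[
\psi_0=(Q_p-zQ_{p+1})/c_p .
\]
For $|s|\le W/8$, \eqref{rem} and \eqref{gap} give $|Q_p/c_p-1|\le2/7$ and $|zQ_{p+1}/c_p|\le3Lw/W$. For $s\ne0$,
\[
\psi_0(s)=\frac{1-z/s}{c_ps^p}\,F(s)-\zeta(s),\qquad\zeta(s)=\sum_{i=2}^{p+1}\zeta_is^{-i},\qquad|\zeta_i|\le2(Lw)^i .
\]
The value of $z$ was chosen so that $\zeta$ has no term in $1/s$.

Fix a smooth function $\chi_1$ that equals $0$ on $]-\infty,1]$ and $1$ on $[2,+\infty[$, and set
\[
\psi(s)=\psi_0(s)+\chi_1(s/h)\zeta(s).
\]
Then $\psi\in\mathcal S$, and $\psi(s)=0$ for $s\ge B-t$ because $B-t\ge2h$. Moreover,
\begin{equation}\label{near}
1/2\le\psi(s)\le3/2\qquad\text{for }|s|\le W/8 .
\end{equation}
On $\Omega$, the coefficient of $F$ is negative by \eqref{sign}. Therefore, on $\Omega$,
\begin{equation}\label{far}
|\psi|\lesssim\Big(\frac{Lw}{|s|}\Big)^p\frac{|F|}H+\Big(\frac{Lw}{s}\Big)^2,\qquad
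-\psi\lesssim\Big(\frac{Lw}{|s|}\Big)^p\frac{F_+}H+\Big(\frac{Lw}{s}\Big)^2 .
\end{equation}

\paragraph{Action of $\psi$ on the error.}
We claim that
\begin{equation}\label{err}
\Big|\int\psi\,(x-\xb)\Big|\lesssim LwS .
\end{equation}
Since $\D F=\widetilde v(t+\cdot)$, the dilation rule and Fubini's theorem give
\[
\D Q_k(s)=\int_0^1\omega_k(\sigma)\,\widetilde v^{(k)}(t+\sigma s)\dd\sigma,\qquad\omega_k(\sigma)=\frac{(1-\sigma)^{k-1}\sigma^a}{(k-1)!} .
\]
Let $k\ge2$. Then $\omega_k$ vanishes at $0$ and $1$. As $a\ge1$, $\omega_k'$ is bounded and $\omega_k''$ is integrable. We apply \eqref{vk} directly when $|s|\le h$, and after two integrations by parts in $\sigma$ when $|s|>h$. This yields
\[
|\D Q_k(s)|\lesssim h^{-a-k}(1+|s|/h)^{-4/3}S .
\]
For $k\in\{p,p+1\}$, the coefficient of $Q_k$ in $\psi$ has modulus at most $(Lw)^k/H$. Recall that $S\le H$ and $Lw\le h$. Each term with $k\ge2$ thus contributes to $\D\psi$ at most a constant times
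\[
(Lw/h)\,h^{-a}(1+|s|/h)^{-4/3}.
\]
By \eqref{decay} and rescaling, the same bound holds for $\D[\chi_1(\cdot/h)\zeta]$. In view of \eqref{pair}, these terms contribute $O(Lw\,\M E(t))$ to \eqref{err}.

The term $Q_1$ occurs only if $p=1$, and then $d(t)\le h$ by \eqref{sign}. Minkowski's inequality gives
$\|\D Q_1\|\le\|\widetilde v'\|\int_0^1\sigma^{a-1/2}\dd\sigma\lesssim h^{-a-1}\|G\|$.
By \eqref{pair} and \eqref{S}, the contribution of this term is
$\lesssim Lw\|G\|\|E\|/(Hh)\le LwS^2/H\le LwS$.
This proves \eqref{err}.

\paragraph{Contribution of $\Omega$.}
For every $\varphi\ge0$,
\begin{equation}\label{kernels}
\int_\Omega\Big(\frac{Lw}{|s|}\Big)^p\Big(\frac{|s|}w\Big)^{1/4}\varphi^q\lesssim\frac wL(\NN_h\varphi)^q,\qquad
\int_\Omega\Big(\frac{Lw}s\Big)^2\varphi\lesssim\frac wL\,\NN_h\varphi .
\end{equation}
Indeed, $|s|/w\ge L^{16}/8$ on $\Omega$. The second kernel, and the first one when $p\ge2$, are therefore $\lesssim L^{-2}(1+|s|/w)^{-3/2}$. We then use the first term in the definition of $\NN_h$, together with Jensen's inequality for the second kernel. When $p=1$, \eqref{sign} shows that $|s|\ge d(t)$ on $\Omega$ and that
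\[
L\,(w/|s|)^{3/4}\lesssim L^{-3}(w/|s|)^{1/2}\lesssim L^{-2}w\,(d(t)|s|)^{-1/2}.
\]
In this case we use the second term in the definition of $\NN_h$.

Set $\Phi=X+\sqrt{R\xb}+\xb+\M G$. By \eqref{sandwich} and Lemma \ref{smooth}, $F_+\lesssim\Phi$ and $|F|\lesssim\Phi+R$. Since $R^{1-\theta}\xb=(R\xb)^{1-\theta}\xb^{\,\theta}\le\Phi^q$, we obtain
\[
F_+^{1-\theta}x+|F|^{1-\theta}\xb\lesssim\Phi^q .
\]
On the other hand, \eqref{growth} gives $|F|^\theta\lesssim H^\theta(|s|/w)^{1/4}$ on $\Omega$. Combining these bounds with \eqref{far} and \eqref{kernels},
\begin{equation}\label{farsum}
\int_\Omega(\psi\xb-\psi x)\lesssim\frac wL\Big(H^{1-q}(\NN_h\Phi)^q+\NN_h\Phi\Big).
\end{equation}

\paragraph{Conclusion of the proof.}
We have
\[
\int_{|s|\le W/8}\psi x=\int_{|s|\le W/8}\psi\xb+\int\psi\,(x-\xb)+\int_\Omega(\psi\xb-\psi x).
\]
We insert \eqref{mass}, \eqref{near}, \eqref{err}, and \eqref{farsum}, and divide by $w$:
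\[
H\lesssim L^{16}\NN_h\xb+LS+L^{-1}\Big(H^{1-q}(\NN_h\Phi)^q+\NN_h\Phi\Big).
\]
One of the four terms on the right is $\gtrsim H$. Since $K\le L$ and $L^{16}\le K^*$, it follows that
\[
H\lesssim K^*(\NN_h\xb+S)+K^{-1/q}\NN_h\Phi .
\]
Finally, $\NN_h\Phi\le\NN_h(X+\sqrt{R\xb})+\NN_h\xb+S$. It remains to choose $K$ large in terms of $a$ and $\varepsilon$.
\end{proof}

\begin{remark}
Lemma \ref{energy} controls $\rho\xb$ only in $L^1$, where $\M$ is unbounded. Bounding the factor $|F|^\theta$ by \eqref{growth} moves the estimate to $L^{2/q}$. This is why no condition beyond $\xb\in L^2$ is needed.
\end{remark}

\subsection{Convergence of the network}

\begin{theorem}\label{main}
Assume \eqref{A}. Let $x_0$ and $\xb$ belong to $C$, and let $(x_n)$ be generated by \eqref{net} with $\yd=T\xb$. Then the following hold.
\begin{enumerate}
\item The function $x^*=\sup_{n\ge0}x_n$ satisfies $\|x^*\|\lesssim\|x_0\|+\|\xb\|$.
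\item $x_n\to\xb$ almost everywhere and in $L^2(0,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $S_j$ be given by \eqref{S} with $(h,G,E)=(h_j,G_j,E_j)$. By Lemmas \ref{N} and \ref{energy}, the function
$Z=\big(\sum_j(S_j^2+P_j^2)\big)^{1/2}$
satisfies $\|Z\|\lesssim\|e_0\|$.

\paragraph{Maximal inequality.}
Fix $l\ge0$, and set $X=\max_{n\le2^l}x_n\in C$. Let $j\le l$, $n=2^j$, and $k\le n$. By \eqref{fkn}, $f=f_{k,n}$ satisfies \eqref{sandwich} with $x=x_n$ and $R=\rho_n$. Moreover, $f=J^av$ on $]0,1[$ with $h_j^a|v|\le G_j$. Proposition \ref{key} and \eqref{lindley} give
\begin{equation}\label{dyadic}
x_{2^j}\le x_0\mathbf 1_{\rho_{2^j}=0}+\varepsilon\,\NN_{h_j}\big(X+\sqrt{\rho\xb}\big)+c_\varepsilon\,(\NN_{h_j}\xb+S_j).
\end{equation}
Since $X\le x_0+\max_{j\le l}(x_{2^j}+P_j)$, we get
\[
X\le2x_0+\varepsilon\,\NN\big(X+\sqrt{\rho\xb}\big)+c_\varepsilon\NN\xb+(1+c_\varepsilon)Z .
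\]
By Lemma \ref{N}, we can choose $\varepsilon$, depending only on $a$, such that $\varepsilon\|\NN X\|\le\|X\|/2$. As $\|\sqrt{\rho\xb}\|\lesssim\|e_0\|$, we obtain $\|X\|\lesssim\|x_0\|+\|\xb\|$ uniformly in $l$. The first assertion follows by monotone convergence.

For the second assertion, dominated convergence reduces the problem to convergence almost everywhere. Since $Z\in L^2$, we have $S_j\to0$ and $P_j\to0$ almost everywhere. It is thus enough to show that $e_{2^j}\to0$ almost everywhere.

\paragraph{Points where $\rho=+\infty$.}
At almost every such point, $\xb=0$ by Lemma \ref{energy}. We replace $X$ by $x^*$ in \eqref{dyadic} and use the limit in Lemma \ref{N}. This gives $\limsup_jx_{2^j}\le4\varepsilon x^*$ almost everywhere on this set. Letting $\varepsilon$ tend to $0$ along a sequence, we obtain $x_{2^j}\to0$.

\paragraph{Points where $\rho<+\infty$.}
By the theorems of Egorov and Lusin, this set is, up to a null set, a countable union of compact sets $A\subset\;]0,1[$ on which $e_0+\rho_n$ converges uniformly to a continuous function. Almost every $t\in A$ is a density point of $A$, is a Lebesgue point of $x^*+\xb$, and satisfies $S_j(t)\to0$. Fix such a point, at which \eqref{fkn} and the first claim of Lemma \ref{smooth} also hold for all the functions $f_{0,2^j}$.

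Let $n=2^j$ and $\Delta_j=[t,t+h_j]$. We have $e_n=e_0+\rho_n+f_{0,n}$. Let $\widetilde f$ be obtained by smoothing $f_{0,n}$ at scale $h_j$. Let $\Pi_j$ be the sum of the constant $(e_0+\rho)(t)$ and of the Taylor polynomial of degree $N-1$ of $\widetilde f$ at $t$. By Lemma \ref{smooth} and $S_j(t)\to0$,
\begin{equation}\label{poly}
e_n(t)-\Pi_j(t)\to0,\qquad h_j^{-1}\int_{\Delta_j\cap A}|e_n-\Pi_j|\to0 .
\end{equation}
Since $|e_n|\le x^*+\xb$, the choice of $t$ gives
\[
|\Delta_j\setminus A|=o(h_j),\qquad\int_{\Delta_j}|e_n|=O(h_j),\qquad\int_{\Delta_j\setminus A}|e_n|=o(h_j).
\]
All norms on polynomials of degree less than $N$ are equivalent, so that
\[
\sup_{\Delta_j}|\Pi_j|\lesssim h_j^{-1}\int_{\Delta_j}|\Pi_j|\le O(1)+o(1)\sup_{\Delta_j}|\Pi_j| .
\]
Hence $\sup_{\Delta_j}|\Pi_j|$ is bounded, and the second limit in \eqref{poly} holds with $\Delta_j$ in place of $\Delta_j\cap A$. Consequently,
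\[
\Pi_j(t)=\int\kappa(s)\Pi_j(t+h_js)\dd s=\int\kappa(s)e_n(t+h_js)\dd s+o(1).
\]
By \eqref{pair} and \eqref{decay}, the last integral is $O(\M E_j(t))=O(S_j(t))$. Thus $\Pi_j(t)\to0$, and $e_n(t)\to0$ by \eqref{poly}.
\end{proof}

\subsection{Link with regularization theory}\label{noise}

We now denote by $x_n^\delta$ the iterates for noisy data, and we keep the notation $x_n$ for exact data. Let $\gamma=2-\lambda_+\|T\|^2>0$. Given Theorem \ref{main}, the following result is obtained by the usual arguments \cite{EHN}.

\begin{proposition}\label{reg}
Assume \eqref{A}, let $x_0,\xb\in C$, and let $\|\yd-T\xb\|\le\delta$. Then $\|x_{m(\delta)}^\delta-\xb\|\to0$ as $\delta\to0$ in each of the following cases.
\begin{enumerate}
\item $m(\delta)\to+\infty$ and $\delta^2m(\delta)\to0$.
\item $m(\delta)$ is the first $n$ such that $\|Tx_n^\delta-\yd\|\le\eta\delta$, for a fixed $\eta>2/\gamma$.
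\end{enumerate}
\end{proposition}
\begin{proof}
Let $z=x_{n-1}^\delta-x_{n-1}$ and $\xi=Tz-(\yd-T\xb)$. The activation is nonexpansive, so that
\begin{equation}\label{onestep}
\|x_n^\delta-x_n\|^2\le\|z-\lambda_nT^*\xi\|^2\le\|z\|^2-\lambda_n\|\xi\|\,(\gamma\|\xi\|-2\delta).
\end{equation}
Hence $\|x_n^\delta-x_n\|^2\le n\lambda_+\delta^2/\gamma$. Together with Theorem \ref{main}, this settles the first case.

Inequality \eqref{onestep} also holds with the constant sequence $\xb$ in place of $(x_n)$, and then $\xi=Tx_{n-1}^\delta-\yd$. Up to the stopping index, $\|x_n^\delta-\xb\|^2$ therefore decreases by a fixed multiple of $\delta^2$ at each layer. In particular, $m(\delta)$ is finite. Any sequence of noise levels tending to $0$ has a subsequence along which $m(\delta)$ is constant or tends to $+\infty$. If it equals $m$, then $x_m^\delta\to x_m$ and $Tx_m=T\xb$, so $x_m=\xb$ because $T$ is injective. Otherwise, $\limsup\|x_{m(\delta)}^\delta-\xb\|\le\|e_n\|$ for every $n$, and Theorem \ref{main} applies.
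\end{proof}

\begin{remark}
The networks in \cite{CDP} also include a barrier and a Tikhonov term. Replace the activation by the proximity operator of $x\mapsto-\lambda_n\mu_n\int\ln x$, and replace $T^*T$ by $T^*T+\tau_nD^*D$ with $D$ bounded. Then $x_n\to\xb$ in $L^2$ for exact data, provided that $\sum_n(\sqrt{\mu_n}+\tau_n)<+\infty$.

Indeed, the new activation is $z\mapsto(z+\sqrt{z^2+4\lambda_n\mu_n})/2$. The output of layer $n$ thus changes by at most $\epsilon_n=\sqrt{\lambda_n\mu_n}+\lambda_n\tau_n\|D\|^2\|x_{n-1}\|$. The layers of \eqref{net} are nonexpansive and fix $\xb$, so the new sequence is bounded and $\sum_n\epsilon_n<+\infty$. Applying Theorem \ref{main} from the initial point $x_k$ gives $\limsup_n\|x_n-\xb\|\le\sum_{n>k}\epsilon_n$ for every $k$.
\end{remark}

\section{Examples}\label{examples}

\subsection{Admissible operators}

\paragraph{Abel operators}
Della Valle and Pouchol \cite{DVP} establish \eqref{A} with $B=1$ under mild conditions on $\ell$. We recall the argument for $\ell\in C^\infty([0,1]^2)$ with $\ell(t,t)\ne0$. For fixed $t$, expand $s\mapsto(t-s)_+^{a-1}(\ell(t,s)-\ell(t,t))$ in the powers $(t-s)_+^{a-1+i}$, $1\le i\le N$, with a remainder of class $C^N$. Each of these terms is the image under $J^a$ of a function that vanishes for $s>t$ and is bounded uniformly in $t$. Hence $T=(\Gamma(a)\ell(t,t)+V)I^a$, where $V$ is a Volterra operator with a bounded kernel. The first factor is invertible on $L^2(0,1)$.

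\paragraph{Deconvolution with known support}
Let $Tx=k*x\in L^2(\R)$, where $|\widehat k(\xi)|$ is comparable to $(1+|\xi|)^{-a}$. Then $\|Tx\|$ is comparable to $\|x\|_{H^{-a}(\R)}$, and \eqref{A} holds with $B=2$. Indeed, on $]0,2[$, $I^ax$ is the convolution of $x$ with a smooth truncation of $k_a$, whose Fourier transform is $O((1+|\xi|)^{-a})$. This gives the first inequality. For the second one, apply \eqref{pair} to $\chi\varphi$, where $\varphi\in C_c^\infty(\R)$ and $\chi\in C_c^\infty(]-1,2[)$ equals $1$ on $[0,1]$, and use $\|\D(\chi\varphi)\|\lesssim\|\varphi\|_{H^a(\R)}$.

\subsection{The cost of the activation}

When $\xb$ is a finite sum of eigenfunctions of $T^*T$, the linear Landweber iteration started at $0$ converges geometrically. So does its positive part. Projecting in every layer can be much slower.

Let $T=I^1$. The eigenfunctions of $T^*T$ are $\phi_k(t)=\cos(\xi_kt)$, where $\xi_k=(2k+1)\pi/2$ and $k\ge0$, and the eigenvalues are $\xi_k^{-2}$.

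\begin{proposition}\label{slow}
Let $T=I^1$, $\lambda_n=\|T\|^{-2}$, and $x_0=0$. There exists $\vartheta\in\;]0,1/2[$ such that $\xb=\phi_0+\vartheta(\phi_2-3\phi_1)$ belongs to $C$ and, for exact data,
\[
0<\liminf_{n\to+\infty}n^{3/4}\|x_n-\xb\|\le\limsup_{n\to+\infty}n^{3/4}\|x_n-\xb\|<+\infty .
\]
\end{proposition}
\begin{proof}
Let $\mathsf W=\Id-\|T\|^{-2}T^*T$, whose eigenvalues are $1-(2k+1)^{-2}$. Without the activation, the iterates for $n\ge1$ would be $z_n=\phi_0+\vartheta(\alpha_n'\phi_2-3\alpha_n\phi_1)$, where $\alpha_n=1-(8/9)^n>\alpha_n'=1-(24/25)^n$. With $\sigma=\cos(\pi t)$,
\[
z_n/\phi_0=1+\vartheta\big(\alpha_n'(4\sigma^2-2\sigma-1)-3\alpha_n(2\sigma-1)\big).
\]
The derivative in $\sigma$ is negative on $[-1,1]$. The minimum is thus attained only at $t=0$, and it equals $1-\vartheta(3\alpha_n-\alpha_n')$. In the limit, $\xb\ge(1-2\vartheta)\phi_0$. The sequence $3\alpha_n-\alpha_n'$ tends to $2$ from above, so its maximum is $1/\vartheta_*$ for some $\vartheta_*<1/2$. Choose $n_0$ and $\epsilon>0$ such that $z_n\ge\epsilon\phi_0$ for all $n\ge n_0$ and all $\vartheta$ near $\vartheta_*$. We take $\vartheta$ slightly larger than $\vartheta_*$.

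\paragraph{A corner appears.}
Let $U_n=u_1+\cdots+u_n$. By induction, $\rho_n=\max\{0,U_1,\ldots,U_n\}$ and $x_n=\rho_n-U_n$. The function $U_n$ depends continuously on $\vartheta$ in $C^2([0,1])$, satisfies $U_n'(0)=U_n(1)=0$, and equals $-z_n$ when $\vartheta=\vartheta_*$. For that value of $\vartheta$, $z_n(0)=0$ implies $z_n''(0)>0$.

For $\vartheta$ close to $\vartheta_*$, each $U_n$ with $n\le n_0$ is therefore either negative on $[0,1[$, or strictly concave on a fixed interval $[0,t_0]$ and negative on $[t_0,1[$. Moreover $\rho_{n_0}\ne0$, since some $z_n(0)$ with $n\le n_0$ is negative. It follows that the support of $\rho_{n_0}$ is an interval $[0,t_1]$, and that $\rho_{n_0}'$ has a nonzero jump at $t_1$. As $\vartheta\to\vartheta_*$, both $t_1$ and the Lipschitz constants of $r_1,\ldots,r_{n_0}$ tend to $0$.

\paragraph{The constraint is inactive afterwards.}
Extend functions on $[0,1]$ to even, $2$-antiperiodic functions. Then $\Id-\mathsf W^n$ is the convolution by a kernel with Fourier coefficients $\nu_k=1-(1-(2k+1)^{-2})^n$, $k\in\mathbb Z$. We have $\sum_k\nu_k^2\lesssim n^{1/2}$ and $\sum_k(\nu_{k+1}-\nu_k)^2\lesssim n^{-1/2}$. By Parseval's identity and the Cauchy--Schwarz inequality, applied separately on $|t|\le n^{-1/2}$ and on $n^{-1/2}<|t|\le1$, these kernels are bounded in $L^1(-1,1)$.

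The operators $\mathsf W^n$ are thus uniformly bounded on the Lipschitz functions that vanish at $1$. Since $\phi_0(t)\ge1-t$, we get $|\sum_{k\le n_0}\mathsf W^{n-k}r_k|\le\epsilon\phi_0$ for all $n\ge n_0$, if $\vartheta$ is close enough to $\vartheta_*$. By induction, $x_n=z_n+\sum_{k\le n_0}\mathsf W^{n-k}r_k$ and $r_n=0$ for $n>n_0$. Hence $e_n=\mathsf W^{n-n_0}e_{n_0}$.

\paragraph{Conclusion of the proof.}
The function $\rho_{n_0}$ is a maximum of finitely many $C^2$ functions. Therefore $e_{n_0}''$ is a finite measure $\mu$ on $]0,1[$, and it has an atom at $t_1$. Let $\widehat\mu_k=\int\phi_k\dd\mu$. Two integrations by parts give $\langle e_{n_0},\phi_k\rangle=-\xi_k^{-2}\widehat\mu_k$, so that
\[
\|e_n\|^2=2\sum_{k\ge0}\big(1-(2k+1)^{-2}\big)^{2(n-n_0)}\xi_k^{-4}\,\widehat\mu_k^{\,2}.
\]
This is $O(n^{-3/2})$ because $(\widehat\mu_k)$ is bounded. On $]0,1[^2$, the Ces\`aro means of $\phi_k(t)\phi_k(s)$ tend to $\frac12\mathbf 1_{t=s}$. Those of $\widehat\mu_k^{\,2}$ thus tend to $\frac12\sum_t\mu(\{t\})^2>0$, as in Wiener's lemma. The terms with $\sqrt n\le k<2\sqrt n$ give the lower bound.
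\end{proof}

\section{Conclusion}

For Abel operators of every order, and for convolutions of finite order on an interval, the unfolded network with a positivity constraint converges strongly and is a regularization method. No Tikhonov term is needed, and neither is the commutation assumption of \cite{CDP}. Proposition \ref{slow} shows that source conditions of arbitrarily high order do not yield the rates of the linear theory. We have not determined the range in which those rates survive. The division argument in Proposition \ref{key} is specific to one variable, and formula \eqref{lindley} is specific to iterations without inertia. Operators of high order in several dimensions, and accelerated networks, are therefore not covered.

\end{document}
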